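\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}

\begin{document}
\title{The Final Hypothesis of Maximum Cosine Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Maximum Cosine Framework derives Aggressive ROMMA from a tight cosine bound, and the Maximum Cosine Perceptron (MCP) from a looser one. The two algorithms have the same mistake bound. We ask whether the tighter bound yields a better hypothesis at the end of a single pass over $T$ random examples, and we find the exact exponent of the worst-case error for both. On separable data with a fixed, small enough margin, the error is $T^{-1+o(1)}$ for Aggressive ROMMA and $\Theta(T^{-1/2})$ for the MCP. The upper bounds hold in every dimension. Label noise reverses the order: on the sphere with randomly flipped labels, the MCP converges to the target and Aggressive ROMMA does not.
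\end{abstract}

\section{Introduction}
A learner that reads each example once and stores one weight vector has one natural output, the vector it holds when the stream ends. Mistake bounds say little about this vector. For examples of norm at most $R$ and margin $\gamma$, a bound of $(R/\gamma)^2$ mistakes gives error $(R/\gamma)^2/T$ for the hypothesis of a \emph{random} round~\cite{CCG}. It leaves open how bad the last round can be.

Bshouty and Haddad-Zaknoon~\cite{MCF} derive update rules by maximizing a lower bound on the cosine between the hypothesis and the target. Keeping all the terms of their bound gives Aggressive ROMMA~\cite{ROMMA}. Discarding one term leads to their Maximum Cosine Perceptron (MCP). They argue that tighter bounds should give better progress. Yet in their single-pass experiment the final hypothesis of the MCP beats those of both Aggressive ROMMA and the Passive-Aggressive algorithm (PA)~\cite{PA}. Which cosine bound gives the better final hypothesis?

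Of these three algorithms, PA is covered by the last-iterate theory of stochastic gradient descent, because it projects onto random halfspaces. For such projections Attia et al.~\cite{ASSK} proved the rate $O(T^{-1/2})$, and Schliserman and Koren~\cite{SK} obtained a near-optimal rate. The variant PA-I is treated in~\cite{PAI}. These results do not apply to the two cosine rules. Aggressive ROMMA is Haugazeau's method~\cite{H} with random constraints, so it projects onto a set that depends on the current iterate. The update of the MCP is discontinuous. We know of no earlier rate for the final hypothesis of either.

We prove the following.
\begin{enumerate}
\item On separable data, for every $\eta>0$, the final hypothesis of Aggressive ROMMA has error at most $\mathrm{poly}(R/\gamma)\,T^{-1+\eta}$. At the same rate it attains nearly the maximum margin on a fresh example (Theorem~\ref{romma}). The exponent $-1$ is optimal.
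\item On separable data, for every fixed $R/\gamma\ge9$, the worst-case error of the final hypothesis of the MCP is $\Theta(T^{-1/2})$ (Theorem~\ref{mcp}).
\item For uniform examples on the sphere with randomly flipped labels, the cosine of the MCP tends to $1$ almost surely, and that of Aggressive ROMMA does not (Theorem~\ref{noise}).
\end{enumerate}
The first two are the main results. They show that the tighter bound is polynomially better in the setting for which the framework was designed. The third suggests why an experiment on real data can show the opposite.

The proof of the first result compares the run with an earlier iterate, an idea that goes back to Shamir and Zhang~\cite{SZ}. We combine it with an induction on the progress that the algorithm can still make, which needs no convex loss and no nonexpansive update. Our results concern the dependence on $T$. The degree of the polynomial in the first result is large and grows as $\eta\to0$, and the upper constant in the second comes from a compactness argument.

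Section~\ref{prelim} fixes the setting and states three lemmas. Aggressive ROMMA is analyzed in Sect.~\ref{secromma}, the MCP in Sect.~\ref{secmcp}, and noisy labels in Sect.~\ref{secnoise}.

\section{The Two Maximum Cosine Rules}\label{prelim}
\subsection{Problem Settings}
The examples $(\mathbf{a}_t,y_t)\in\mathbb{R}^n\times\{-1,+1\}$, $t\ge0$, are independent and identically distributed. Both algorithms use only the signed examples $\vz_t=y_t\mathbf{a}_t$. The distribution is \emph{$(R,\gamma)$-separable} if there is a unit vector $\vw$ such that, almost surely,
\begin{equation}\label{sep}
\|\vz_t\|\le R\qquad\text{and}\qquad \vw^T\vz_t\ge\gamma>0 .
\end{equation}
Both algorithms are invariant under a common scaling of the examples, so we take $R=1$ when proving upper bounds.

Let $\vu_t$ be the hypothesis after $\vz_0,\dots,\vz_t$ have been read, and let $\theta_t$ be its angle with $\vw$. The \emph{final error} is
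\[
\err_T=\Pr[\vu_T^T\vz_{T+1}\le0].
\]
The probability is over the training examples and the test example $\vz_{T+1}$.

\subsection{The Update Rules}
Each algorithm of~\cite{MCF} maintains a direction and a number $\ell_t$. We merge them by scaling $\vu_t$ so that $\|\vu_t\|=\ell_t$. Both algorithms then start from $\vu_0=\vz_0/\|\vz_0\|^2$. On an example $\vz$, Aggressive ROMMA replaces $\vu$ by
\[
\vu'=\arg\min\{\|\vv\| : \vv^T\vu\ge\|\vu\|^2,\ \vv^T\vz\ge1\}.
\]
This is the rule that the tight cosine bound produces~\cite[Theorem 7]{MCF}. The MCP keeps $\vu$ if $\vu^T\vz>1/2$. Otherwise it sets
\begin{equation}\label{mcprule}
\vu'=\ell'\,\frac{\vu+\vz/\|\vz\|^2}{\bigl\|\vu+\vz/\|\vz\|^2\bigr\|},
\qquad
\ell'^2=\|\vu\|^2+\frac{1-2\max\{\vu^T\vz,0\}}{\|\vz\|^2}.
\end{equation}
On every sequence satisfying~\eqref{sep}, the MCP has $\cos\theta_t\ge\gamma\ell_t$ \cite[Lemma 9]{MCF}. In particular $\ell_t\le1/\gamma$.

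The next three lemmas are proved in Appendix~\ref{app}. The first is a standard duality. It identifies Aggressive ROMMA with the step of Gilbert's nearest point algorithm~\cite{G}, applied to a random point.

\begin{lemma}\label{segment}
Let $\vp_0=\vz_0$, and let $\vp_t$ be the point of the segment $[\vp_{t-1},\vz_t]$ that is nearest to the origin. As long as these points are nonzero, Aggressive ROMMA has $\vu_t=\vp_t/\|\vp_t\|^2$.
\end{lemma}

If $\vp'$ is the point of $[\vp,\vz]$ nearest to the origin, the \emph{gain} of the step is
\begin{equation}\label{gain}
g(\vp,\vz)=\|\vp\|^2-\|\vp'\|^2
=\max_{0\le\beta\le1}\bigl\{2\beta\,\vp^T(\vp-\vz)-\beta^2\|\vp-\vz\|^2\bigr\}.
\end{equation}
The second lemma controls the movement away from an earlier iterate $\vq$. Its first inequality uses the gain that the example would have produced at $\vq$.

\begin{lemma}\label{anchor}
Let $\|\vp\|\le\|\vq\|$, let $\vp'$ be as above, and define
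\[
Y(\vp)=\vq^T(\vq-\vp)=\tfrac12\bigl(\|\vq-\vp\|^2+\|\vq\|^2-\|\vp\|^2\bigr).
\]
Then, for every $N\ge2$,
\begin{align}
Y(\vp')&\le Y(\vp)+25\,g(\vq,\vz)+g(\vp,\vz)/50,\label{small}\\
Y(\vp')&\le(1+1/N)\,Y(\vp)+N\,g(\vp,\vz).\label{big}
\end{align}
\end{lemma}

The third lemma will describe the MCP on examples with equal norms and equal pairwise inner products.

\begin{lemma}\label{overshoot}
Let $M>0$ and $\mu=(\sqrt{1+2/M}-1)/2$. Starting from $x_0=\mu$ and $m_0=1$, and as long as $x_j<1/2$, let
\begin{equation}\label{orbit}
m_{j+1}=m_j+1-2x_j,\qquad
x_{j+1}=(x_j+\mu)\sqrt{\frac{m_j+1-2x_j}{m_j+1+2x_j}} .
\end{equation}
Then there is $k\ge0$ such that $m_k>M$ and $0<x_j<1/2$ for all $j<k$.
\end{lemma}

\section{The Final Hypothesis of Aggressive ROMMA}\label{secromma}
\subsection{A Recursion on the Total Gain}
A mistake produces a gain that is bounded away from zero, while the total gain is at most $1$. We therefore bound the probability of a large gain at a prescribed time, under a budget on the total gain.

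Fix the distribution, $T\ge1$, $\varepsilon>0$ and $\eta\in(0,1]$. Run the iteration of Lemma~\ref{segment} from an arbitrary point $\vp_0$, and write $g_t=g(\vp_{t-1},\vz_t)$. For $B>0$ and $k\ge1$ let
\[
F(B,k)=\sup_{\vp_0}\Pr\Bigl[g_k\ge\varepsilon,\ \sum_{t=1}^kg_t\le B\Bigr],
\qquad
K(B)=\max_{1\le k\le T+1}k^{1-\eta}F(B,k).
\]
Put $F(B,0)=1$. Note that $K(B)$ is finite, and that $K(B)=0$ for $B<\varepsilon$.

\begin{lemma}\label{recursion}
Let $N=\lceil36+\ln(1/\eta)\rceil$ and $\vartheta=1-1/(500N)$. For every $B>0$,
\[
K(B)+1\le\frac{38}{\eta}\bigl(K(\vartheta B)+1\bigr).
\]
\end{lemma}
\begin{proof}
Fix $\vp_0$ and $2\le k\le T+1$, and let $\mathcal E$ be the event in the definition of $F(B,k)$. Put $m=\lfloor k/2\rfloor$ and $\tau=B/(500N)$, so that $B-\tau=\vartheta B$. Call a point $\vp$ \emph{calm} if
\[
\E_{\vz}\min\{g(\vp,\vz)/\tau,1\}\le15/k .
\]
We cover $\mathcal E$ by three cases.

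\medskip\noindent\textbf{Case I.} \emph{The first $m$ steps gain more than $\tau$.}
On $\mathcal E$, the remaining steps gain at most $\vartheta B$. By the Markov property, this case contributes at most
$F(\vartheta B,k-m)\le2K(\vartheta B)k^{\eta-1}$.

\medskip\noindent\textbf{Case II.} \emph{The first $m$ steps gain at most $\tau$, and none of $\vp_0,\dots,\vp_{m-1}$ is calm.}
Let $X_t=\min\{g_t/\tau,1\}$, and let $\bar X_t$ be its expectation given the past. Since $e^{-x}\le1-0.63x$ on $[0,1]$,
\[
\E\exp\sum_{t=1}^m(0.63\bar X_t-X_t)\le1 .
\]
In the present case $\sum X_t\le1$ and $\sum\bar X_t\ge15m/k\ge5$. So the case has probability at most $e^{-2.15}<1/8$. It is determined by the first $m$ steps, and hence contributes at most $F(B,k-m)/8\le K(B)k^{\eta-1}/4$.

\medskip\noindent\textbf{Case III.} \emph{Some $\vp_s$ with $s<m$ is calm.}
Take the first such $s$, condition on the run up to time $s$, and put $\vq=\vp_s$. For $s<t\le k$ let
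\[
\xi_t=\min\{g(\vq,\vz_t)/\tau,1\},\qquad S_t=\xi_{s+1}+\dots+\xi_t,\qquad S_s=0 .
\]
The $\xi_t$ are independent, with mean at most $15/k$. Let $U$ be uniform in $[0,1)$ and independent of the examples. We \emph{mark} step $t$ if $\lfloor S_t+U\rfloor>\lfloor S_{t-1}+U\rfloor$. Given the examples, this has probability $\xi_t$, so
\begin{equation}\label{mark1}
\Pr[t\text{ is marked}]\le15/k .
\end{equation}
If at least $N$ marks precede $t$, then $S_{t-1}>N-1$. We have $\E e^{S_{t-1}}\le(1+30/k)^k\le e^{30}$, and $\xi_t$ is independent of $S_{t-1}$. Therefore
\begin{equation}\label{mark2}
\Pr[t\text{ is marked and at least $N$ marks precede it}]
\le\frac{15}{k}e^{31-N}\le\frac{\eta}{4k}.
\end{equation}

Let $t^*$ be the last marked step, with $t^*=s$ if there is none. We claim that on $\mathcal E$, if there are at most $N$ marks, then the steps after $t^*$ gain at most $\vartheta B$.

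Suppose they gain more. Then the marked steps together gain less than $\tau$. An unmarked step has $\xi_t<1$, and so $g(\vq,\vz_t)=\tau\xi_t$. Moreover $S_k\le N+1$. Start from $Y(\vp_s)=0$, and apply~\eqref{big} to the marked steps and~\eqref{small} to the others. This gives
\[
Y(\vp_k)\le\Bigl(1+\frac1N\Bigr)^N\Bigl(N\tau+25(N+1)\tau+\frac B{50}\Bigr)
\le3\Bigl(\frac{51}{500}+\frac1{50}\Bigr)B<0.4B .
\]
All the steps after $s$ together gain $\|\vq\|^2-\|\vp_k\|^2\le2Y(\vp_k)<\vartheta B$. This contradiction proves the claim.

The runs with no mark thus contribute at most $F(\vartheta B,k-s)\le2K(\vartheta B)k^{\eta-1}$. For the other runs, take a union bound over the value $t$ of $t^*$, and drop the condition that no mark follows $t$. The events in~\eqref{mark1} and~\eqref{mark2} are independent of the examples after time $t$. So these runs contribute at most
\[
\frac{15}{k}\sum_{j=0}^{k-1}F(\vartheta B,j)+\frac{\eta}{4k}\sum_{j=0}^{k-1}F(B,j).
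\]

\medskip
For every budget $B'$ we have $\sum_{j<k}F(B',j)\le1+K(B')k^\eta/\eta$. Adding the three cases gives
\[
k^{1-\eta}\Pr[\mathcal E]\le\Bigl(4+\frac{15}\eta\Bigr)K(\vartheta B)+\frac{K(B)}2+16 .
\]
This also holds for $k=1$. Taking the supremum over $\vp_0$ and $k$ yields $K(B)\le(38/\eta)K(\vartheta B)+32$, and the lemma follows.
\end{proof}

\subsection{The Error Bound}
\begin{theorem}\label{romma}
There is an absolute constant $C$ such that, for every $(R,\gamma)$-separable distribution, all $\delta,\eta\in(0,1]$ and all $T\ge1$, Aggressive ROMMA satisfies
\[
\Pr\left[\frac{\vu_T^T\vz_{T+1}}{\|\vu_T\|}\le(1-\delta)\gamma\right]
\le\left(\frac{2R}{\delta\gamma}\right)^{C\ln^2(2/\eta)}T^{-1+\eta}.
\]
In particular, $\err_T\le(2R/\gamma)^{O((\ln\ln T)^2)}/T$ as $T\to\infty$.
\end{theorem}
\begin{proof}
Let $R=1$. The point $\vp_T$ is a convex combination of examples, so $\gamma\le\|\vp_T\|\le1$. On the event in the theorem,
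\[
\vp_T^T(\vp_T-\vz_{T+1})\ge\delta\|\vp_T\|^2\ge\delta\gamma^2 .
\]
Taking $\beta=\delta\gamma^2/4$ in~\eqref{gain} gives $g_{T+1}\ge\varepsilon$, where $\varepsilon=\delta^2\gamma^4/4$. The total gain is at most $\|\vp_0\|^2\le1$. So the event has probability at most $F(1,T+1)\le K(1)T^{\eta-1}$.

For $j=\lfloor500N\ln(1/\varepsilon)\rfloor+1$ we have $\vartheta^j<\varepsilon$, and so $K(\vartheta^j)=0$. Lemma~\ref{recursion} now gives $K(1)\le(38/\eta)^j$. The first claim follows, since $N=O(\ln(2/\eta))$ and $4\le1/\varepsilon\le(2/(\delta\gamma))^4$. For the second, take $\delta=1$ and $\eta=1/\ln T$.
\end{proof}

The exponent $-1$ cannot be improved. Take two orthogonal unit examples, and give one of them probability $1/(T+2)$. With probability at least $1/e$ it does not occur in training, so $\err_T\ge1/(e(T+2))$. We do not know whether the factor $T^{o(1)}$ can be removed.

\section{The Final Hypothesis of the MCP}\label{secmcp}
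\subsection{The Lower Bound}
When $\vu^T\vz=1/2$, the MCP takes a full step and leaves $\ell$ unchanged. We use such steps to count time, and arrange for an error when the count reaches a chosen value.

\begin{lemma}\label{lower}
There is an absolute constant $c>0$ such that, for every $T\ge8$, some $(R,\gamma)$-separable distribution with $R/\gamma<9$ gives the MCP $\err_T\ge c/\sqrt T$.
\end{lemma}
\begin{proof}
Let $J=\lfloor T/4\rfloor$, and let $\ve,\mathbf f,\mathbf h,\ve_1,\dots,\ve_{T^2}$ be orthonormal. The signed example is of one of the following four types, each with probability $1/4$:
\begin{align*}
\mathbf s&=\tfrac34\bigl(\ve+\mathbf f/\sqrt3\bigr), &
\mathbf b_j&=\tfrac12(\ve+\ve_j)\quad(j\text{ uniform}),\\
\mathbf c&=\tfrac12(1-2^{-J})\,\ve+\tfrac{\sqrt3}2\,\mathbf f+\mathbf h, &
\mathbf d&=\ve-3\mathbf h .
\end{align*}
Condition~\eqref{sep} holds with $\vw=\ve$, $\gamma=3/8$ and $R=\sqrt{10}$.

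Suppose that $\vz_0=\mathbf s$ and that no $\mathbf b_j$ occurs twice. We claim that after $k$ examples of type $\mathbf b$, up to and including the arrival of the $J$th one,
\[
\vu=\ve+2^{-k}\mathbf f/\sqrt3+\mathbf r,\qquad\|\vu\|^2=4/3,
\]
where $\mathbf r$ lies in the span of the $\ve_j$ already seen. This holds at the start. At such a vector,
\[
\vu^T\mathbf s>\tfrac34,\qquad\vu^T\mathbf d=1,\qquad
\vu^T\mathbf c=\tfrac12\bigl(1+2^{-k}-2^{-J}\bigr).
\]
So these three examples cause no update while $k<J$. A new $\mathbf b_j$ has $\vu^T\mathbf b_j=1/2$ and $\|\vu+\ve+\ve_j\|^2=16/3$. Rule~\eqref{mcprule} then gives $\vu'=(\vu+\ve+\ve_j)/2$, which proves the claim.

When $k=J$, the example $\mathbf c$ causes an update. The new hypothesis misclassifies $\mathbf d$, because $\mathbf c^T\mathbf d<-5/2$ and $\|\mathbf c\|^2<2$ imply
\[
(\vu+\mathbf c/\|\mathbf c\|^2)^T\mathbf d<1-5/4<0 .
\]
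Thus the test example is misclassified whenever $\vz_0=\mathbf s$, the $J$th example of type $\mathbf b$ arrives at time $T-1$, these $J$ examples are distinct, $\vz_T=\mathbf c$ and $\vz_{T+1}=\mathbf d$. Given the types, distinctness has probability at least $1/2$. Hence
\[
\err_T\ge\tfrac12\cdot4^{-4}\Pr[\mathrm{Bin}(T-2,1/4)=J-1]\ge c/\sqrt T .\qedhere
\]
\end{proof}

This instance depends on $T$ and relies on exact arithmetic. It determines the worst case, and makes no prediction about typical data.

\subsection{The Upper Bound}
Let $R=1$. A \emph{state} is a vector that the MCP can reach on examples satisfying~\eqref{sep}. Every state has $1\le\|\vu\|\le1/\gamma$. Fix $\varepsilon\in(0,1/2)$, to be chosen as a function of $\gamma$. A step from $\vu$ on the example $\vz$ is
\begin{itemize}
\item \emph{idle} if $\vu^T\vz>1/2$,
\item a \emph{tick} if $1/2-\varepsilon\le\vu^T\vz\le1/2$, and
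\item \emph{costly} otherwise.
\end{itemize}
By~\eqref{mcprule}, a run has at most $1/(2\varepsilon\gamma^2)$ costly steps. It has at most $1/\gamma^2$ mistakes, that is, steps with $\vu^T\vz\le0$. Let $Q(\vu)$ be the probability that the next two steps from $\vu$ are not both ticks.

We first show that idle steps spread out the times of the mistakes.

\begin{lemma}\label{jitter}
Start the MCP from a state $\vu$, and suppose that $Q(\vv)\ge q>0$ for every state $\vv$ with $\|\vv\|\ge\|\vu\|$. Then step $T+1$ is a mistake with probability at most $C/\sqrt{qT}$, where $C$ depends only on $\gamma$ and $\varepsilon$.
\end{lemma}
\begin{proof}
We may assume that $qT\ge6/(\varepsilon\gamma^2)$. Split the first $T$ steps into pairs. The number of steps that are not ticks stochastically dominates $\mathrm{Bin}(\lfloor T/2\rfloor,q)$. By Chernoff's bound it is at least $qT/6$, except with probability $e^{-qT/24}$. In that case at least $qT/12$ steps are idle.

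Now condition on the whole sequence of examples that cause updates, but not on their times. This determines which updates are mistakes. The numbers of idle steps before successive updates are independent geometric variables on $\{0,1,\dots\}$. A geometric variable is a Poisson variable with an exponentially distributed mean. So the total number $I_k$ of idle steps before the $k$th update is a mixture of Poisson variables, and for $i\ge1$,
\[
\Pr[I_k=i]\le\sup_{\lambda\ge0}e^{-\lambda}\lambda^i/i!\le1/\sqrt i .
\]
The $k$th update is step $T+1$ exactly when $I_k=T+1-k$. Sum over the at most $1/\gamma^2$ indices $k$ that are mistakes and satisfy $T+1-k\ge qT/12$. The probability in the lemma is then at most $\gamma^{-2}\sqrt{12/(qT)}+e^{-qT/24}$.
\end{proof}

It remains to handle distributions for which some state ticks almost all the time. The next lemma shows that the MCP usually passes the norm of every such state within a constant number of steps. Since $\ell_t$ never decreases, it cannot return.

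\begin{lemma}\label{pass}
There are $\varepsilon\in(0,1/2)$ and an integer $H\ge1$, depending only on $\gamma$, with the following property. Let $\mathcal G$ be the event that $Q(\vv)\ge1/4$ for every state $\vv$ with $\|\vv\|\ge\|\vu_H\|$. If a state $\vu$ has $Q(\vu)<1/4$, then
\[
\Pr[\mathcal G]\ge1-2(H+1)^2Q(\vu).
\]
\end{lemma}
\begin{proof}
The constants in $O(\cdot)$ depend only on $\gamma$. Let $L=\|\vu\|^2$, let $\vz,\vz'$ be independent examples, and put $s=\|\vz\|^2$. With probability at least $1-2Q(\vu)$, the two steps from $\vu$ on $\vz,\vz'$ are ticks, and $\vz'$ would also be a tick at $\vu$. In this case~\eqref{mcprule} gives
\[
\rho\bigl(\vu^T\vz'+\vz^T\vz'/s\bigr)=\tfrac12+O(\varepsilon),
\quad\text{where}\quad
\rho^2=\frac{Ls+1-2\vu^T\vz}{Ls+1+2\vu^T\vz}.
\]
Both $\vu^T\vz$ and $\vu^T\vz'$ equal $1/2+O(\varepsilon)$, so
\begin{equation}\label{gram}
\vz^T\vz'=G(L,\|\vz\|^2)+O(\varepsilon),
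\qquad G(L,s)=\tfrac12\bigl(\sqrt{s^2+2s/L}-s\bigr).
\end{equation}
On the compact set $\Omega=[1,\gamma^{-2}]\times[\gamma^2,1]$ we have $\partial G/\partial L<0<\partial G/\partial s$. So both derivatives are bounded away from zero. This has two consequences.

\medskip\noindent(a) \emph{Every state $\vv$ with $Q(\vv)<1/4$ has $\|\vv\|^2=L+O(\varepsilon)$.} Indeed, with positive probability one pair $\vz,\vz'$ satisfies~\eqref{gram} both for $L$ and for $\|\vv\|^2$.

\medskip\noindent(b) \emph{With probability at least $1-2(H+1)^2Q(\vu)$, all distinct $i,j\in\{0,\dots,H\}$ satisfy}
\[
\|\vz_i\|^2=s+O(\varepsilon),\qquad\vz_i^T\vz_j=G(L,s)+O(\varepsilon),\qquad\text{where }s=\|\vz_0\|^2 .
\]
Indeed, by a union bound~\eqref{gram} holds for all ordered pairs with this probability. Comparing the pairs $(\vz_0,\vz_i)$ and $(\vz_i,\vz_0)$ gives the claim on the norms.

\medskip
Consider first an ideal run, in which (b) holds without error terms. Put $M=Ls$. Then $G(L,s)/s$ is the number $\mu$ of Lemma~\ref{overshoot}. All the unseen examples have the same inner product $x_j$ with $\vu_j$. By~\eqref{mcprule}, the numbers $x_j$ and $m_j=s\|\vu_j\|^2$ obey~\eqref{orbit}, starting from $x_0=\mu$ and $m_0=1$. So there is $k=k(L,s)$ with $\|\vu_k\|^2>L$, and each of the first $k$ steps has $0<\vu^T\vz<1/2$.

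These inequalities are strict. While they hold, the norms and inner products of the run are continuous functions of the Gram matrix of $\vz_0,\dots,\vz_k$. They therefore persist, with some slack, under small changes of this matrix and of $(L,s)$. By compactness of $\Omega$, there are $H$, $\zeta>0$ and $\zeta'>0$, depending only on $\gamma$, such that errors of at most $\zeta'$ in (b) imply $\|\vu_H\|^2\ge L+\zeta$. Here we also used that the norm never decreases.

Choose $\varepsilon$ so that the errors in (b) are at most $\zeta'$ and the error in (a) is less than $\zeta$. Then the event in (b) implies $\mathcal G$.
\end{proof}

\begin{theorem}\label{mcp}
On every $(R,\gamma)$-separable distribution the MCP has $\err_T\le C/\sqrt T$, where $C$ depends only on $R/\gamma$. For every fixed $R/\gamma\ge9$, the supremum of $\err_T$ over such distributions, in all dimensions, is $\Theta(T^{-1/2})$.
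\end{theorem}
\begin{proof}
The lower bound is Lemma~\ref{lower}. For the upper bound, take $\varepsilon$ and $H$ from Lemma~\ref{pass}, and assume $T\ge2H$. Let $q$ be the infimum of $Q$ over all states. If $q\ge1/4$, apply Lemma~\ref{jitter} from $\vu_0$.

Otherwise, Lemma~\ref{pass} shows that $\mathcal G$ fails with probability at most $2(H+1)^2q$. Apply Lemma~\ref{jitter} from $\vu_H$, with the lower bound $1/4$ on $\mathcal G$ and with the lower bound $q$ outside $\mathcal G$. We obtain
\[
\err_T\le\frac{2C}{\sqrt{T-H}}+2(H+1)^2q\cdot\frac{C}{\sqrt{q(T-H)}},
\]
where the second term is absent if $q=0$. Since $q\le1$, the theorem follows.
\end{proof}

\section{Noisy Labels}\label{secnoise}
Under label noise, mistakes never stop. The number $\ell_t$ of the MCP then grows like $\sqrt t$, so the MCP becomes a perceptron on the sphere with a decaying step. Such perceptrons, with prescribed step sizes, were studied by Barkai, Seung and Sompolinsky~\cite{BSS}. The argument below is of a standard kind in stochastic approximation~\cite{B}.

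\begin{theorem}\label{noise}
Let $n\ge2$ and $0<\nu<1/2$. Let $\mathbf a_t$ be uniform on the unit sphere of $\mathbb R^n$, and let $y_t$ be $\mathrm{sign}(\vw^T\mathbf a_t)$, flipped independently with probability $\nu$. Almost surely, the MCP has $\cos\theta_t\to1$, while Aggressive ROMMA has $\theta_t>\pi/6$ infinitely often.
\end{theorem}
\begin{proof}
Relative to the uniform measure, $\vz$ has density $2(1-\nu)$ where $\vw^T\vz>0$, and $2\nu$ elsewhere. Both algorithms are almost surely well defined. Aggressive ROMMA always has $\vu_t^T\vz_t>0$. So $\theta_t>\pi/6$ whenever $\vw^T\vz_t\le-1/2$, and this happens infinitely often.

For the MCP, each step is a mistake with conditional probability at least $\nu$. Hence $\ell_t^2\le t+1$, and almost surely $\ell_t^2\ge\nu t/2$ for all large $t$. Consider a step with $\ell\ge2$. Put $\vv=\vu/\ell$, $c=\vw^T\vv$ and $\vz^\perp=\vz-(\vv^T\vz)\vv$. By~\eqref{mcprule}, the new cosine is
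\[
c'=c\sqrt{1-f^2\|\vz^\perp\|^2}+f\,\vw^T\vz^\perp,
\qquad
f=\frac{\mathbf 1[\vv^T\vz\le1/(2\ell)]}{\sqrt{\ell^2+2\ell\,\vv^T\vz+1}} .
\]
We have $|c'-c|\le2/\ell$ and $f\le2/\ell$. Also $f\ge1/(2\ell)$ when $\vv^T\vz\le0$. So the expectation of the square root is $1-\Theta(\ell^{-2})$, with constants depending on $n$ and $\nu$.

If $|c|<1$, reflect $\vz$ in the hyperplane orthogonal to $\vw-c\vv$. This preserves $f$ and changes the sign of $\vw^T\vz^\perp$. Of the two points, the one with $\vw^T\vz^\perp>0$ has the larger or equal density. The difference is $2(1-2\nu)$ when $|\vw^T\vz^\perp|>|\vv^T\vz|$. Thus $\E[f\,\vw^T\vz^\perp]$ is always nonnegative, and it is $\Omega(1/\ell)$ when $|c|$ is bounded away from $1$.

Fix $0<\varepsilon<1/8$. By the above, there is $\kappa\in(0,1]$ such that, for all large $\ell$,
\[
\E[c'-c]\ge\kappa/\ell\ \text{ if }|c|\le1-\varepsilon,
\qquad
\E[c'-c]\ge\kappa/\ell^2\ \text{ if }c\le1-\varepsilon .
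\]
Write $c_t=\cos\theta_t$. It is bounded and $\sum_t1/(t+1)=\infty$. So the second inequality and optional stopping show that $c_t>1-\varepsilon$ infinitely often.

Suppose that $c_s\in[1-2\varepsilon,1-\varepsilon]$ and that $\ell_s$ is large. Put $\lambda=\kappa\ell_s/4$. While $c_t$ stays in $[1-4\varepsilon,1-\varepsilon]$, the process $e^{-\lambda c_t}$ is a supermartingale, because
\[
\E e^{-\lambda(c'-c)}\le1-\lambda\kappa/\ell+4\lambda^2/\ell^2\le1 .
\]
So $c_t$ leaves this interval downward with probability at most $e^{-\varepsilon\kappa\ell_s/2}$. On the events $\ell_s^2\ge\nu s/2$ these bounds are summable. The steps are eventually smaller than $\varepsilon$, so by the Borel--Cantelli lemma $c_t$ falls from above $1-\varepsilon$ to below $1-4\varepsilon$ only finitely often. Hence $\liminf c_t\ge1-4\varepsilon$, for every $\varepsilon$.
\end{proof}

\appendix
\section{Proofs of Sect.~\ref{prelim}}\label{app}
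\begin{proof}[Proof of Lemma~\ref{segment}]
If $\vu=\vp/\|\vp\|^2$, the constraints of Aggressive ROMMA are $\vv^T\vp\ge1$ and $\vv^T\vz\ge1$. Let $\vp'$ be the point of $[\vp,\vz]$ nearest to the origin. Every $\mathbf x$ in this segment has $\mathbf x^T\vp'\ge\|\vp'\|^2$, so $\vp'/\|\vp'\|^2$ is feasible. Every feasible $\vv$ has $\vv^T\vp'\ge1$, and hence $\|\vv\|\ge1/\|\vp'\|$. So $\vu'=\vp'/\|\vp'\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{anchor}]
Write $\vp'=\vp+\alpha(\vz-\vp)$ with $0\le\alpha\le1$, and put $g=g(\vp,\vz)$ and $Y=Y(\vp)$. We have $\|\vq-\vp\|^2\le2Y$. From $(\vp-\vp')^T\vp'\ge0$ we get
\[
\|\vp-\vp'\|^2\le g\qquad\text{and}\qquad\vp^T(\vp-\vp')\le g .
\]
Take $\beta=\alpha/50$ in formula~\eqref{gain} for $g(\vq,\vz)$, and use $\|\vq-\vz\|^2\le2\|\vq-\vp\|^2+2\|\vp-\vz\|^2$. This gives
\begin{align*}
\alpha\,\vq^T(\vq-\vz)
&\le25\,g(\vq,\vz)+\frac{\alpha^2\|\vq-\vp\|^2+\|\vp-\vp'\|^2}{50}\\
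&\le25\,g(\vq,\vz)+\alpha Y+\frac g{50}.
\end{align*}
Since $Y(\vp')=(1-\alpha)Y+\alpha\,\vq^T(\vq-\vz)$, inequality~\eqref{small} follows. For~\eqref{big},
\begin{align*}
Y(\vp')-Y&=(\vq-\vp)^T(\vp-\vp')+\vp^T(\vp-\vp')\\
&\le\sqrt{2Yg}+g\le Y/N+(N/2+1)g .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{overshoot}]
If $M<1$, take $k=0$. Let $M\ge1$, so that $0<\mu<1/2$. The convex function $(x+\mu)^2-1/4-x/M$ is negative at $0$ and vanishes at $1/2$. It is therefore negative on $[0,1/2)$. If $0<x_j<1/2$ and $m_{j+1}\le M$, then
\[
0<x_{j+1}^2=(x_j+\mu)^2\frac{m_{j+1}}{m_{j+1}+4x_j}
\le(x_j+\mu)^2\frac{M}{M+4x_j}<\frac14 .
\]
So it suffices to exclude an infinite sequence with $m_j\le M$ and $0<x_j<1/2$ for all $j$.

In such a sequence $m_j$ increases strictly and converges, so $x_j\to1/2$. Passing to the limit in~\eqref{orbit} gives $m_j\to M$. Put
\[
\Delta_j=M-m_j,\qquad d_j=1-2x_j,\qquad r_j=d_j/\Delta_j .
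\]
Then $\Delta_{j+1}=\Delta_j-d_j>0$, so $0<r_j<1$. Let $h=\sqrt{M(M+2)}$. Taylor expansion of~\eqref{orbit} at $(x,m)=(1/2,M)$ gives
\[
d_{j+1}=(1-\sigma)d_j+\frac{\Delta_j}{h^2}+O(\Delta_j^2),
\qquad
\sigma=1-\frac Mh+\frac{M+1}{h^2}>0 .
\]
Divide by $\Delta_j$ and use $d_{j+1}/\Delta_j=r_{j+1}(1-r_j)$. We obtain
\begin{equation}\label{ratio}
(r_{j+1}-r_j)(1-r_j)=r_j^2-\sigma r_j+h^{-2}+o(1).
\end{equation}
Since $1<h<M+1$,
\[
\sigma h=2-(M+1-h)(1-1/h)<2 .
\]
So the quadratic in~\eqref{ratio} has a positive minimum. From some point on, $r_j$ therefore increases by at least a fixed positive amount in each step. This contradicts $r_j<1$.
\end{proof}

\end{document}
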